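# Clustering in the Boolean Hypercube by Noisy Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *clustering with outliers* problem, a $\delta$ fraction of a set $X\subset\{-1,1\}^n$ has correlation at least $\varepsilon$ with a hidden center $z\in\{-1,1\}^n$, and the other points are arbitrary. The main theorem of Dinur and Goldenberg (2013) gives an algorithm that lists approximate centers covering every such cluster. Its proof combines coordinate sampling, enumeration, linear programming and randomized rounding.

We give a simpler proof that uses none of these steps. The algorithm draws a few data points at random and outputs noisy majority votes of them. The analysis rests on one elementary inequality and a telescoping product, and invokes no outside result. It gives the whole theorem, with slightly better bounds on the running time and on the uncovered part of each cluster.

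## 1 Introduction

Consider a data set $X\subset\{-1,1\}^n$ of $N$ points, a small part of which is correlated with a hidden point $z$, while an adversary chooses the rest. Correlation is measured by $\langle x,z\rangle=\frac1n\sum_i x_iz_i$.

**Definition 1.1** ([DG13])**.** The *cluster* of $z\in\{-1,1\}^n$ at margin $\varepsilon$ is
$$C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}.$$
If $|C_\varepsilon(z)|\ge\delta N$, then $z$ is a *$(\delta,\varepsilon)$-center*.

When $\delta$ is small, $X$ may contain several unrelated clusters, and the number of centers may be exponential. Dinur and Goldenberg [DG13] showed that one can still compute a short list of approximate centers that accounts for all of them. This paper gives a simpler proof of their result.

### 1.1 The Upper Bound

We prove the following theorem. Its formal version appears in Section 3 and implies the main theorem of [DG13] (Theorem 1.4 there, stated formally as Theorem 3.3).

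**Theorem 1.2** (Main result, informal)**.** *For any accuracy $0<\tau<1$, a randomized algorithm with running time $\mathrm{poly}(n,N)\cdot(2/\tau\delta)^{O(1/\tau^2\varepsilon^2)}$ outputs a list of $((1-\tau)\delta,(1-2\tau)\varepsilon)$-centers such that, with probability at least $1-2^{-n}$:*

- *The cluster of every $(\delta,\varepsilon)$-center is contained, up to a $\tau$ fraction, in the cluster of a listed center.*
- *Whenever the first cluster is approximately maximal, the two clusters are approximately equal.*

Here is the idea of the proof. We draw $T\approx1/\tau^2\varepsilon^2$ data points, one at a time. Before each draw, and once more at the end, we guess the center by a noisy majority vote of the points seen so far. Fix a center $z$, and say that a data point *refutes* a guess if it is noticeably less correlated with the guess than with $z$. A guess refuted by at most a $\tau\delta$ fraction of the data covers the cluster of $z$. Any other guess is refuted by the next draw with probability more than $\tau\delta$. So with probability at least $(\tau\delta)^T$, either we cover the cluster or we are refuted $T$ times in a row. The key observation is this:

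> *Being refuted $T$ times in a row is at most as likely as the final guess being exactly $z$.*

Guessing $z$ is also a success, so we succeed with probability at least $(\tau\delta)^T/2$. Repetition then handles all centers at once.

### 1.2 Related Work

The only earlier proof of the theorem that we know is that of [DG13]. We follow it in the routine final steps: filtering the list, repeating, and treating maximal clusters. These steps are proved in full below. The rest of that proof is replaced, and Appendix A compares the two arguments. Coordinate sampling followed by linear programming had also been used for the closest substring problem [LMW02].

The closest work in method is by Diakonikolas, Kane and Manurangsi [DKM20], who learn halfspaces agnostically by feeding randomly chosen examples to a mistake-bounded online learner. The proof of their Lemma 6 contains the dichotomy used above: either the current hypothesis is good, or a random example has a fair chance of correcting it. Ding [Din20] uses similar guessing for the minimum enclosing ball with outliers, a problem studied earlier in [BHPI02]. These algorithms output real vectors, whereas our centers must be Boolean.

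The noisy majority vote is the exponential weights distribution [LW94, FS97], with one expert for each vertex of the hypercube. Putta and Shetty [PS19] describe its product form and bound its regret. Tracking the weight of a fixed expert is standard in that literature, and Claim 3.5 below is an exponential change of measure in the spirit of [Che52]. Plain majority votes of random samples were used in [BLL11] for a sum-of-distances objective with outliers.

What we add is the key observation of Section 1.1, which we have not seen elsewhere. It does the work of both a mistake bound and a rounding argument, and it holds in every dimension.

**Organization of the paper:** Section 2 defines the noisy majority vote. Section 3 states and proves the theorem.

## 2 Preliminaries

Fix $\eta>0$. For $s\in\mathbb R^n$, let $\mu_s$ be the product distribution on $\{-1,1\}^n$ given by
$$\mu_s(y)=\prod_{i=1}^n\frac{e^{\eta s_iy_i}}{2\cosh(\eta s_i)}.$$
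In particular, $\mu_0$ is uniform. When $s$ is a sum of data points, each bit of $y\sim\mu_s$ leans toward the majority of those points, and we call $y$ their *noisy majority vote*.

The one inequality we need is that, for all real $a,b$,
$$\cosh(a+b)\cosh(a-b)=\cosh^2a\,\cosh^2b-\sinh^2a\,\sinh^2b\le e^{b^2}\cosh^2a.\tag{1}$$
The last step uses $\cosh b\le e^{b^2/2}$, which follows by comparing Taylor coefficients.

**Notation.** We write $A\subseteq_\tau B$ if $|A\setminus B|\le\tau|A|$, and $A\triangle B$ for the symmetric difference.

## 3 Upper Bound: clustering in the list decoding regime

The formal statement uses the following notion, which says that a cluster cannot be enlarged much by moving its center and slightly relaxing its margin.

**Definition 3.1** ([DG13])**.** A $(\delta,\varepsilon)$-center $z$ is *$\sigma$-maximal* if every $y\in\{-1,1\}^n$ with $C_\varepsilon(z)\subseteq_\sigma C_{(1-\sigma)\varepsilon}(y)$ satisfies $|C_{(1-\sigma)\varepsilon}(y)|<(1+\sigma)|C_\varepsilon(z)|$.

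**Theorem 3.2** (Formal version of Theorem 1.2)**.** *Let $0<\varepsilon,\delta\le1$ and $0<\tau<1$, and put $T=\lceil1/(\tau\varepsilon)^2\rceil$. Given a nonempty $N$-element set $X\subset\{-1,1\}^n$, a randomized algorithm running in time polynomial in $n,N,T$ and $(\tau\delta)^{-T}$ outputs a list $L\subset\{-1,1\}^n$ such that, with probability at least $1-2^{-n}$:*

1. *Every $y\in L$ is a $((1-\tau)\delta,(1-2\tau)\varepsilon)$-center.*
2. *Every $(\delta,\varepsilon)$-center $z$ has some $y\in L$ with*
$$C_\varepsilon(z)\subseteq_\tau C_{(1-2\tau)\varepsilon}(y).$$
3. *If $z$ is also $\sigma$-maximal for some $\sigma\ge2\tau$, then the same $y$ satisfies*
$$|C_\varepsilon(z)\triangle C_{(1-2\tau)\varepsilon}(y)|<2\sigma|C_\varepsilon(z)|.$$

This implies Theorem 3.3 of [DG13]. Item 1 is the same as there. Item 2 has $\tau$ in place of the larger $3\tau/\delta$. Their Item 3 is the case $\sigma=3\tau/\delta$. Their running time is polynomial in $n,N$ and $2^k$, where $k=\frac1{\tau^2\varepsilon^2}\log_2\frac1{\tau^2\delta\varepsilon}$, and we have $(\tau\delta)^{-T}\le2^{2k}$ and $T\le2^{2k+1}$. (For $\tau\ge1$, any one-point list satisfies Items 1 and 2, and Item 3 follows as below.)

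The list is produced by repeating the following procedure.

---

**Algorithm 1** Sample and Vote

**Input:** A nonempty set $X\subset\{-1,1\}^n$.

**Parameters:** $\eta>0$ and $T=\lceil1/\eta^2\rceil$.

1. Draw $x^{(1)},\dots,x^{(T)}$ from $X$, uniformly and independently.
2. For $t=1,\dots,T+1$, let $s^{(t)}=\sum_{j<t}x^{(j)}$, and output $y^{(t)}\sim\mu_{s^{(t)}}$, drawn with fresh randomness.

---

**Lemma 3.3.** *For every $z\in\{-1,1\}^n$ and $0<\gamma\le1$, with probability at least $\gamma^T/2$ some output $y$ of Algorithm 1 satisfies*
$$\Pr_{x\in X}\big[\langle x,y\rangle<\langle x,z\rangle-2\eta\big]\le\gamma.\tag{2}$$

*Proof of Theorem 3.2 using Lemma 3.3.* Set $\eta=\tau\varepsilon$ and $\gamma=\tau\delta$. Run Algorithm 1 independently $R=\lceil4n\gamma^{-T}\rceil$ times, and let $L$ consist of the outputs that are $((1-\tau)\delta,(1-2\tau)\varepsilon)$-centers. This gives Item 1 and the running time.

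For a fixed $z$, the probability that no output satisfies (2) is at most $(1-\gamma^T/2)^R\le e^{-2n}<4^{-n}$. Hence, with probability at least $1-2^{-n}$, each of the $2^n$ points $z$ has an output $y$ satisfying (2). Assume that this happens.

Let $z$ be a $(\delta,\varepsilon)$-center, take such a $y$, and write $C=C_\varepsilon(z)$ and $D=C_{(1-2\tau)\varepsilon}(y)$. Every $x\in C\setminus D$ has $\langle x,y\rangle<\varepsilon-2\eta\le\langle x,z\rangle-2\eta$. So (2) gives
$$|C\setminus D|\le\tau\delta N\le\tau|C|.$$
In particular $|D|\ge(1-\tau)\delta N$, so $y\in L$. This proves Item 2.

For Item 3, $\sigma\ge2\tau$ gives $D\subseteq C_{(1-\sigma)\varepsilon}(y)$, and hence $C\subseteq_\sigma C_{(1-\sigma)\varepsilon}(y)$. By maximality, $|D|\le|C_{(1-\sigma)\varepsilon}(y)|<(1+\sigma)|C|$. Therefore
$$|C\triangle D|=|D|-|C|+2|C\setminus D|<(\sigma+2\tau)|C|\le2\sigma|C|.\qquad\blacksquare$$

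It remains to prove the lemma.

*Proof of Lemma 3.3.* Say that $x$ *refutes* $y$ if $\langle x,z-y\rangle>2\eta$. Call $y$ *good* if it satisfies (2), that is, if at most a $\gamma$ fraction of $X$ refutes it. Note that $z$ itself is good. We first bound the probability of a refutation by the factor by which the weight of $z$ changes.

**Claim 3.4.** *If $x\in\{-1,1\}^n$ refutes $y$, then for every $s\in\mathbb R^n$,*
$$\mu_{s+x}(z)\,\mu_{s-x}(y)\ge e^{\eta^2n}\,\mu_s(z)\,\mu_s(y).$$

*Proof.* By the definition of $\mu$, and by (1) with $a=\eta s_i$ and $b=\eta x_i=\pm\eta$,
$$\frac{\mu_{s+x}(z)\,\mu_{s-x}(y)}{\mu_s(z)\,\mu_s(y)}
=e^{\eta n\langle x,z-y\rangle}\prod_{i=1}^n\frac{\cosh^2(\eta s_i)}{\cosh(\eta s_i+\eta x_i)\cosh(\eta s_i-\eta x_i)}
\ge e^{2\eta^2n}\cdot e^{-\eta^2n}.\qquad\blacksquare$$

**Claim 3.5.** *For every $x\in\{-1,1\}^n$ and $s\in\mathbb R^n$,*
$$\Pr_{y\sim\mu_s}[x\text{ refutes }y]\le e^{-\eta^2n}\,\frac{\mu_{s+x}(z)}{\mu_s(z)}.$$

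*Proof.* Sum Claim 3.4 over all $y$ refuted by $x$, and use $\sum_y\mu_{s-x}(y)\le1$. ∎

Let $G$ be the event that some output is good. Let $A$ be the event that $x^{(t)}$ refutes $y^{(t)}$ for every $t\le T$.

Given $x^{(1)},\dots,x^{(T)}$, the outputs are independent. Since $s^{(t+1)}=s^{(t)}+x^{(t)}$, the bounds of Claim 3.5 telescope:
$$\Pr[A\mid x^{(1)},\dots,x^{(T)}]\le e^{-\eta^2nT}\,\frac{\mu_{s^{(T+1)}}(z)}{\mu_0(z)}\le\mu_{s^{(T+1)}}(z).$$
The last step uses $\eta^2T\ge1$ and $\mu_0(z)=2^{-n}$. Averaging over the samples, we obtain
$$\Pr[A]\le\Pr[y^{(T+1)}=z]\le\Pr[G].\tag{3}$$

For $t\le T$, let $E_t$ be the event that $y^{(t)}$ is good or is refuted by $x^{(t)}$. Condition on $x^{(1)},\dots,x^{(t-1)}$ and $y^{(1)},\dots,y^{(t)}$. This determines $E_1,\dots,E_{t-1}$ and leaves $x^{(t)}$ uniform in $X$. The conditional probability of $E_t$ is $1$ if $y^{(t)}$ is good, and exceeds $\gamma$ otherwise. Thus $E_1,\dots,E_T$ all occur with probability at least $\gamma^T$. When they do, $G$ or $A$ occurs. By (3),
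$$\gamma^T\le\Pr[G]+\Pr[A]\le2\Pr[G].\qquad\blacksquare$$

**Remark** (Finite precision)**.** One run makes fewer than $m=(n+1)(T+1)$ random choices, each a uniform point of $X$ or a biased bit. Each can be simulated with fair coins, within statistical distance $\gamma^T/(8m)$, in time polynomial in $n,N,T$ and $\log(1/\gamma)$. A run then succeeds with probability at least $3\gamma^T/8$. The same $R$ suffices, because $e^{-3n/2}<4^{-n}$.

## A A Comparison with the Approaches of [DG13] and [DKM20]

The counterpart of our Lemma 3.3 in [DG13] is their Lemma 3.4, which relies on their Theorem 1.3 and their Claim 3.5. Together these take the following steps:

- Restrict to random coordinates. A Chernoff bound and averaging show that most correlations with $z$ are preserved.
- Enumerate the assignments to these coordinates. One of them selects a subset of $X$ that is close to the cluster of $z$.
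- Solve a linear program with slack variables on each selected subset. Markov's inequality bounds the number of badly violated constraints.
- Round the fractional solution at random, which calls for a second Chernoff bound.
- Add up the losses in margin and in cluster size across these stages.

One could instead adapt the reduction of [DKM20] to an online learner over $[-1,1]^n$. This would avoid the linear program. It would still need a mistake bound for the learner, a concentration inequality for rounding its hypothesis, and a separate argument for dimensions $n=O(\eta^{-2}\log(1/\gamma))$, where that inequality is too weak.

In the proof above every guess is already Boolean, and the margin and the cluster size are each reduced only once, in (2). No case distinction on $n$ is needed, because (3) charges a run of refutations directly to the event of guessing $z$. Apart from basic probability, the only fact used is inequality (1).
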